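# Fixed Particle Number Free Fermion Distributions Are Hard to Learn in Few Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Nietner showed that the output distributions of free fermion states are hard to learn when the particle number fluctuates, and left open the case of fixed particle number. We prove an unconditional lower bound for this case against learners of bounded adaptivity. Consider an algorithm that learns $n$-mode Slater determinant distributions from $q$ expectation values of arbitrary bounded functions, with tolerance $\tau$, requested in $r\le \log n/(14\log\log n)$ rounds. We show that it must have $q/\tau^2\ge 2^{\Omega(n^{1/(13r)})}$, even for real orbitals. The family that is hard for $r$ rounds can be learned from polynomially many expectation values in $r+1$ rounds. If the learner sees only postselected outcomes, we also obtain hardness for any number of rounds and, under a subexponential LPN assumption, for learning the density from samples.

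## 1 Introduction

This work is about learning the distribution obtained by measuring a Slater determinant in the occupation number basis. These are the free fermion distributions with a fixed particle number, also known as projection determinantal point processes. Aaronson and Grewal [AG23] showed that the state can be learned efficiently if one may measure in additional bases, and asked what can be done in the occupation number basis alone.

Nietner [Nie23] answered this question for Gaussian states that do not conserve the particle number. Their distributions require exponentially many statistical queries, and their densities are hard to learn from samples under the learning parities with noise (LPN) assumption. His proof hides a parity constraint by means of pair creation, which is not available at fixed particle number. That case is the first open problem in [Nie23].

Earlier negative results on determinantal processes address different tasks. Urschel, Brunel, Moitra and Rigollet [UBMR17] show that recovering the kernel can take exponentially many samples. Their hard instances are exponentially close as distributions, so they do not obstruct learning in total variation distance. Grigorescu, Juba, Wimmer and Xie [GJWX22] prove that maximizing the likelihood of a worst case data set is NP-hard. We are not aware of an earlier superpolynomial lower bound for learning these distributions from adaptively chosen statistical queries.

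### 1.1 Our Contribution

Throughout, $n$ is the number of modes. A learner works in $r$ *rounds* if it requests its expectation values in $r$ batches, each chosen after seeing the answers to the earlier ones. Our main result is the following.

**Informal Theorem 1** (Cf. Corollary 2). *Learning fixed particle number free fermion distributions in $r\le\log n/(14\log\log n)$ rounds requires $2^{\Omega(n^{1/(13r)})}$ expectation values of inverse polynomial accuracy.*

The bound is superpolynomial in this whole range of $r$. It places no restriction on the observables, the running time or the representation of the output. In particular, it covers every moment method with a bounded number of stages. The estimator of [UBMR17], for example, uses two rounds.

For our instances we determine the necessary number of rounds exactly.

**Informal Theorem 2** (Cf. Corollary 3). *The family that is hard for $r$ rounds can be learned exactly in $r+1$ rounds, from polynomially many expectation values of inverse polynomial accuracy.*

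Tomography needs no adaptivity, since inverse polynomial estimates of the correlators $\langle c_i^\dagger c_j\rangle$ determine a Slater determinant to small error [AG23]. This gives a fixed particle number counterpart of the separation in [Nie23].

**Corollary 1** (Information Separation). *At inverse polynomial accuracy, the output distribution of a Slater determinant can be learned from one round of $O(n^2)$ quantum expectation values. Learning it from polynomially many classical expectation values takes $\Omega(\log n/\log\log n)$ rounds.*

The restriction on rounds can be traded for postselection.

**Informal Theorem 3** (Cf. Corollary 4). *Suppose that the learner has access only to the distribution conditioned on a known event, and must learn this conditional distribution. Then superpolynomially many expectation values of inverse polynomial accuracy are needed in any number of rounds, even if the probability of the event tends to zero arbitrarily slowly. Under a subexponential LPN assumption, the density is hard to learn from samples for an event of probability at least $1/n$.*

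The idea is to store a parity in the sign of a cycle. We use the determinantal measures on cycle-rooted spanning forests of Forman [For93] and Kenyon [Ken11]. The modes are the edges of a graph with hidden signs, and every cycle in a sample has sign $-1$. There are two obstacles: long cycles are rare, and short cycles leak the signs. We overcome the first by replacing each vertex with many copies. We limit the second by using a hierarchical diamond graph, as in [BO79], in which each round uncovers only one level. The main difficulty is that a single sample contains cycles of many levels, so a query might use the short ones to decode the long ones. Lemmas 5 and 6 exclude this.

Making one part of a secret the key to another goes back to the masked parities of [KLN+11], which separate adaptive from non-adaptive queries. See [DF19] for separations with natural concept classes. Our use of Parseval's identity follows [BFJ+94].

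## 2 Preliminaries

We first fix the learning model. We then recall what we need about Slater determinants and random walks.

### 2.1 Distribution Learning

We follow [KMR+94, Kea98] and write $\mathrm{d_{TV}}$ for the total variation distance.

**Definition 1** (Learning in rounds). A statistical query to a distribution $P$ on $\{0,1\}^n$ with tolerance $\tau$ is a function $\phi:\{0,1\}^n\to[-1,1]$. A valid answer is any number within $\tau$ of $\mathbf E_P[\phi]$. An $r$-round algorithm submits $r$ batches of queries, each depending only on its coins and on the answers to earlier batches. It *learns* a class $\mathcal D$ if, for every $P\in\mathcal D$ and every way of giving valid answers, it outputs with probability at least $2/3$ a description of some $\hat P$ with $\mathrm{d_{TV}}(P,\hat P)<1/4$.

An *evaluator* for a distribution is an efficient algorithm that computes its probabilities.

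### 2.2 Slater Determinants and Random Walks

We identify a bit string with its set of occupied modes.

**Definition 2** (Fixed particle number distributions). Let $A$ be a matrix with $n$ columns and linearly independent rows. The Slater determinant that fills its row space has the output distribution
$$P(x)=\frac{|\det A|_x|^2}{\det(AA^\dagger)} .$$
Here $x$ ranges over the sets of as many columns as $A$ has rows, and $A|_x$ is the corresponding submatrix. The class of these distributions is denoted by $\mathcal S(n)$.

Zero columns add empty modes, so $\mathcal S(n)$ embeds into $\mathcal S(n')$ for $n'\ge n$.

Let $W$ be the transition matrix of the simple random walk on a connected multigraph with $m$ edges and no self-loops. We use three standard facts; see [LP16, Chapter 2] and [LL10, Chapter 9].

* **(W1)** The expected return time to a vertex $v$ is $2m/\deg v$.
* **(W2)** Suppose a subgraph is attached to the rest of the graph only at $v$ and $v'$. The walk from $v$ steps into it and reaches $v'$ before returning to $v$ with probability $c/\deg v$, where $c$ is the effective conductance of the subgraph. If the subgraph contains a path of length $L$ from $v$ to $v'$, then $c\ge1/L$.
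* **(W3)** Give each rooted closed walk of length $L\ge1$ the *mass* $\theta^L/L$ times its probability. The closed walks inside a vertex set $U$ have total mass $-\log\det(I-\theta W_U)$, where $W_U$ is the principal submatrix. This holds for $0\le\theta<1$, and also for $\theta=1$ if $U$ omits a vertex.

## 3 Results

We now construct the hard family and describe it in terms of cycles. Fix integers $r\ge1$ and $\ell\ge3$, and set
$$k=64,\qquad m=(k\ell)^r,\qquad a=m^{-3},\qquad b=1-a,\qquad N=m^6 .$$

**Definition 3** (Strands). A *strand* of level $0$ is an edge, whose two terminals are called source and sink. A *bundle* of level $j$ consists of $k$ strands of level $j$ in parallel. A strand $D$ of level $j+1$ consists of $\ell$ bundles of level $j$ in series. Their terminals $v_0,\dots,v_\ell$ are the *junctions* of $D$, with source $v_0$ and sink $v_\ell$. Their $k\ell$ strands are the *children* of $D$.

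The multigraph $G$ is a strand $R$ of level $r$ whose source and sink have been identified. It has $m$ edges, no self-loops, and maximum degree $2k^r$.

Let $\partial D$ be the set of edges of $D$ at its source. For $D=R$ this set is taken before the identification. For a sign vector $s\in\{\pm1\}^{E(G)}$, *flipping* $D$ means negating $s$ on $\partial D$, and the result is written $s^D$. Flipping a strand of positive level is the same as flipping all children in its first bundle.

The sign $s_C$ of a closed walk $C$ is the product of the signs along it. We say that $C$ *crosses* $D$ if it traverses $\partial D$ an odd number of times, that is, if flipping $D$ changes $s_C$. A closed walk traverses the edge boundary of any vertex set an even number of times. This gives two facts.

* **(C1)** If $C$ crosses $D\neq R$, then it visits both terminals of $D$. This is clear for an edge. Otherwise, use the set of inner vertices of $D$.
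* **(C2)** The number of children crossed by $C$ has the same parity in every bundle of $D$. To compare bundles $1$ and $i$, use the set consisting of $v_1,\dots,v_{i-1}$ and the inner vertices of the first $i-1$ bundles.

**Definition 4** (Nested parity distributions). Let $H$ be obtained from $G$ by replacing each vertex with $N$ copies, and each edge with the $N^2$ edges between the copies of its endpoints. Edges of $H$ inherit their signs from $G$. The real matrix $A_s$ has one row for each vertex of $H$, and the following columns:

* $b\,(e_u-s_e e_v)$ for each edge $e=uv$ of $H$, with a fixed orientation;
* $\sqrt{(1-b^2)\deg_H u}\;e_u$ for each vertex $u$ of $H$.

Let $P_s$ be its output distribution, and let $\mathcal P_{r,\ell}$ be the class of all $P_s$.

The vertex columns ensure full row rank. There are at most $N^2m+Nm\le2m^{13}$ columns, so
$$\mathcal P_{r,\ell}\subset\mathcal S(2m^{13}).\tag{1}$$

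A *cycle* is an oriented closed walk in $H$ with distinct vertices, taken up to rotation. We include the degenerate cycles that go back and forth along one edge; they have sign $+1$. A cycle crosses a strand if its projection to $G$ does. We define
$$w_p(C)=\prod_{u\in C}\frac{b^{\,p}}{\deg_H u},\qquad w_p(\mathcal A)=\sum_{C\in\mathcal A}w_p(C)$$
for a cycle $C$ and a set of cycles $\mathcal A$.

Let each vertex $u$ of $H$ independently pick a mode. It picks its own vertex mode with probability $1-b^2$, and each incident edge with probability $b^2/\deg_Hu$. Call the resulting configuration $f$, and let $x(f)$ be the set of picked modes. We write $C\subset f$ if every vertex of $C$ picks its outgoing edge in $C$. This has probability $w_2(C)$. Distinct cycles in $f$ are vertex disjoint.

The next lemma is the Forman–Kenyon formula [For93; Ken11, Theorems 1 and 7] in our setting.

**Lemma 1.** *With $Z_s=\mathbf E_f\prod_{C\subset f}(1-s_C)$, every function $\phi$ satisfies*
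$$\mathbf E_{P_s}[\phi]=\frac1{Z_s}\,\mathbf E_f\Big[\phi(x(f))\prod_{C\subset f}(1-s_C)\Big].$$
*In particular, a sample from $P_s$ never contains a nondegenerate cycle of sign $+1$.*

*Proof.* The matrix $A_s|_x$ splits into blocks along the components of the spanning subgraph formed by the edges in $x$. It is singular unless all blocks are square. So each component must be a tree with one occupied vertex mode, or have one cycle and no occupied vertex mode.

Expand the determinant along leaves. Its square is a product with a factor $b^2$ for each edge, $(1-b^2)\deg_Hu$ for each vertex mode, and $(1-s_C)^2=2(1-s_C)$ for each unoriented cycle. The configurations with $x(f)=x$ point every tree edge towards the vertex mode or the cycle, and orient each cycle in one of two ways. Configurations that pick an edge twice contain a degenerate cycle and contribute zero. Hence
$$(\det A_s|_x)^2=\Big(\prod_u\deg_Hu\Big)\,\mathbf E_f\Big[\mathbf 1_{x(f)=x}\prod_{C\subset f}(1-s_C)\Big].$$
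Normalizing proves the claim. ∎

Because $N$ is large, different cycles interact only weakly. To quantify this, let $\zeta$ assign a number in $[-1,1]$ to each cycle. For $U\subset V(H)$ put
$$\Xi^p_\zeta(U)=\sum_{\mathcal C}\prod_{C\in\mathcal C}\zeta(C)\,w_p(C),$$
where $\mathcal C$ runs over the families of vertex disjoint cycles in $U$, including the empty family. We omit the argument if $U=V(H)$. Expanding the product shows that
$$\Xi^2_\zeta(U)=\mathbf E_f\prod_{C\subset f,\ C\text{ in }U}(1+\zeta(C)).\tag{2}$$
In particular, $Z_s=\Xi^2_\zeta$ for $\zeta(C)=-s_C$. The following proof is Dobrushin's induction for polymer models [Dob96].

**Lemma 2.** *Let $p\ge2$. Then all $\Xi^p_\zeta(U)$ are positive, and every $X\subset V(H)$ satisfies*
$$b^{|X|}\le\Xi^p_\zeta(V(H)\setminus X)\,/\,\Xi^p_\zeta\le b^{-|X|}.$$
*Consequently,*
$$w_{p+1}(C)\le\frac{\partial\log\Xi_\zeta^p}{\partial\zeta(C)}\le w_{p-1}(C).\tag{3}$$

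*Proof.* After every step, the random walk on $H$ is at a uniformly random copy of some vertex of $G$. So it is at a given vertex $u$ with probability at most $1/N$, and
$$\sum_{C\ni u}w_1(C)\le\sum_{L\ge1}\frac{b^L}N\le\frac1{aN}=a .$$

We show by induction on $|U|$ that $\Xi(U)>0$ and $|\Xi(U)/\Xi(U\setminus u)-1|\le a$ for all $u\in U$. We have $\Xi(\emptyset)=1$ and
$$\Xi(U)=\Xi(U\setminus u)+\sum_{C\ni u,\ C\text{ in }U}\zeta(C)\,w_p(C)\,\Xi(U\setminus C).$$
By induction, $0<\Xi(U\setminus C)\le b^{-|C|}\,\Xi(U\setminus u)$. The sum is therefore at most $a\,\Xi(U\setminus u)$ in absolute value, which completes the induction.

Since $[1-a,1+a]\subset[b,1/b]$, the first claim follows by removing the vertices of $X$ one at a time. For (3), note that $\partial\Xi/\partial\zeta(C)=w_p(C)\,\Xi(V(H)\setminus C)$. ∎

Let $\mathcal A$ be a set of nondegenerate cycles that is closed under reversal. By (2), forbidding these cycles amounts to lowering $\zeta(C)$ from $-s_C$ to $-1$ on $\mathcal A$. Integrating (3) gives
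$$\Pr_{x\sim P_s}[x\text{ contains no cycle of }\mathcal A]\le\exp\Big(-\sum_{C\in\mathcal A}(1-s_C)\,w_3(C)\Big).\tag{4}$$

### 3.1 Statistical Query Lower Bound

We will show that flipping $R$ changes the distribution almost completely, and that $r$ rounds do not suffice to notice. The first step is to show that crossing cycles have substantial weight. Part (ii) of the lemma is for Section 3.2.

**Lemma 3.** *Let $\mathcal A$ be the set of cycles that cross a strand $D$ and project into a subgraph $F$ of $G$.*

*(i) If $D=R$ and $F=G$, then $e^{2w_3(\mathcal A)}\ge m/4$.*

*(ii) If $F=D\cup D'$ for another strand $D'$ in the bundle of $D$, then $e^{2w_3(\mathcal A)}\ge1+48/m^3$.*

*Proof.* For edge weights $y_e\in\{0,\pm1\}$, let $W_y$ be the transition matrix of $G$ with each step multiplied by the weight of its edge. The corresponding matrix for $H$ is the tensor product of $W_y$ with a rank one projector. The Leibniz formula thus gives
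$$\Xi^4_\zeta=\det(I-b^4W_y)\qquad\text{for }\zeta(C)=-\prod_{e\in C}y_e .$$
Let $y$ be the indicator of $F$. Flipping $D$ raises $\zeta$ by $2$ on $\mathcal A$ and changes nothing else. By (3),
$$e^{2w_3(\mathcal A)}\ge\frac{\det(I-b^4W_{y^D})}{\det(I-b^4W_y)}.$$

The two matrices differ only in the row and column of the source $v$ of $D$. Run the walk on $G$ from $v$ until its first return, at time $T$. Let $\chi=1$ if this excursion crosses $D$, and $\chi=0$ otherwise. Taking Schur complements at $v$, the ratio of determinants equals
$$\frac{1-\alpha_-}{1-\alpha_+},\qquad\alpha_\pm=\mathbf E\big[b^{4T}(\pm1)^\chi\,\mathbf 1_{\text{the excursion stays in }F}\big].$$
By (W1),
$$\mathbf E[1-b^{4T}]\le4a\,\mathbf E[T]=\frac8{m^2\deg v}.\tag{5}$$

(i) Here (5) bounds $1-\alpha_+$. Applying (W2) at both ends of the cut-open strand $R$ gives $1-\alpha_-\ge\Pr[\chi=1]\ge2/(m\deg v)$. So the ratio is at least $m/4$.

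(ii) Both strands have conductance at least $\ell^{-r}$. By (W2), the excursion goes out through $D$ and comes back through $D'$ with probability at least
$$\frac{\ell^{-2r}}{2k^r\deg v}=\frac{k^r}{2m^2\deg v}\ge\frac{32}{m^2\deg v}.$$
Together with (5) this gives $\alpha_+-\alpha_-\ge2(32-8)/(m^2\deg v)\ge48/m^3$. Since $0<1-\alpha_+\le1$, the ratio is at least $1+\alpha_+-\alpha_-$. ∎

**Lemma 4.** *For every $s$ we have $\mathrm{d_{TV}}(P_s,P_{s^R})\ge1-2/\sqrt m>1/2$.*

*Proof.* Let $\mathcal A$ be the set of cycles crossing $R$. Each of them has opposite signs under $s$ and $s^R$. Let $p$ and $p'$ be the probabilities that a sample contains no such cycle, under $P_s$ and $P_{s^R}$ respectively. By (4) and Lemma 3,
$$pp'\le e^{-2w_3(\mathcal A)}\le4/m .$$
Say $p\le2/\sqrt m$. By Lemma 1, an outcome of $P_s$ that contains a cycle of $\mathcal A$ has probability zero under $P_{s^R}$. ∎

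For the next two lemmas, fix a strand $D$ of positive level. Call a cycle *relevant* if it crosses at least one child of $D$. Let $\Lambda$ be the sum of $w_1(C)$ over all relevant cycles. It is essential that the base of the exponential in the following bound depends neither on $k$ nor on the level.

**Lemma 5.** *We have $e^\Lambda\le2^\ell m^6$.*

*Proof.* A cycle of length $L$ can be rooted in $L$ ways, and a rooted closed walk of length $L$ in $G$ has $N^L$ closed lifts to $H$. By (C1), $\Lambda$ is therefore at most the mass, for $\theta=b$, of the closed walks in $G$ that visit two consecutive junctions of $D$.

By (W3) and Cramer's rule, the closed walks through a given vertex $v$ have mass $\log\,[(I-bW)^{-1}]_{vv}\le\log(1/a)$. Those visiting $v_0$ or $v_\ell$ thus contribute at most $\log m^6$.

The remaining walks stay among the inner vertices of $D$ and visit at least two vertices of $J=\{v_1,\dots,v_{\ell-1}\}$. We bound their mass at $\theta=1$. Let $U$ be the set of inner vertices of $D$ outside $J$. For $v_i,v_j\in J$, let $\Pi_{ij}$ be the probability that the walk from $v_i$ makes its next visit to a junction of $D$ at $v_j$. Schur complements give
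$$\det(I-W_{U\cup J})=\det(I-W_U)\det(I-\Pi),$$
$$\det(I-W_{U\cup\{v_i\}})=\det(I-W_U)\,(1-\Pi_{ii}).$$
By (W3), the walks in $U\cup J$ that visit at least two junctions have mass
$$-\log\det(I-\Pi)+\sum_i\log(1-\Pi_{ii})=-\log\det(I-\Pi'),$$
where $\Pi'$ has zero diagonal and $\Pi'_{ij}=\Pi_{ij}/(1-\Pi_{ii})$ otherwise.

The two bundles at $v_i$ are mirror images of each other. Hence $\Pi'$ has entries $1/2$ next to the diagonal and zeros elsewhere. This gives $\det(I-\Pi')=\ell\,2^{1-\ell}$, so the remaining mass is at most $\ell\log2$. ∎

We can now show that random flips of the children hide the flip of $D$ from any fixed query.

**Lemma 6** (Masking). *Fix $s$ and a query $\phi$. Let $\sigma\in\{\pm1\}^{k\ell}$ be uniform, and obtain $s(\sigma)$ from $s$ by flipping the children of $D$ at which $\sigma$ is $-1$. Then*
$$\big\|\,\mathbf E_{P_{s(\sigma)}}[\phi]-\mathbf E_{P_{s(\sigma)^D}}[\phi]\,\big\|_2\le4m^{12}\,2^{-\ell},$$
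*where $\|\cdot\|_2$ is the root mean square over $\sigma$.*

*Proof.* Put $\zeta(C)=0$ for relevant cycles and $\zeta(C)=-s_C$ for all others. Define
$$F_\phi(\sigma)=\frac1{\Xi^2_\zeta}\,\mathbf E_f\Big[\phi(x(f))\prod_{C\subset f}(1-s(\sigma)_C)\Big].$$
By Lemma 1, $\mathbf E_{P_{s(\sigma)}}[\phi]=F_\phi(\sigma)/F_1(\sigma)$. The function $C\mapsto-s(\sigma)_C$ differs from $\zeta$ only on relevant cycles, and there by $\pm1$. So (3) gives
$$F_1(\sigma)\ge e^{-\Lambda}.\tag{6}$$

Next we bound the Fourier coefficients of $F_\phi$. For a family $\mathcal C$ of disjoint relevant cycles, let $\gamma(\mathcal C)\in\mathbb F_2^{k\ell}$ record, for each child, the parity of the number of cycles in $\mathcal C$ that cross it. Expand the product in $F_\phi$ over the relevant cycles only. The family $\mathcal C$ contributes the character $\sigma^{\gamma(\mathcal C)}$ with coefficient
$$\pm\frac1{\Xi_\zeta^2}\,\mathbf E_f\Big[\phi(x(f))\,\mathbf 1_{\mathcal C\subset f}\prod_{C\subset f}(1+\zeta(C))\Big].$$
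The factors $1+\zeta(C)$ are nonnegative, so the absolute value is largest for $\phi=1$. Given $\mathcal C\subset f$, all other cycles of $f$ avoid the vertex set $X$ of $\mathcal C$. By independence, (2) and Lemma 2, the absolute value is at most
$$\frac{\Xi^2_\zeta(V(H)\setminus X)}{\Xi^2_\zeta}\prod_{C\in\mathcal C}w_2(C)\le\prod_{C\in\mathcal C}w_1(C).$$
It follows that
$$|\widehat F_\phi(\gamma)|\le M(\gamma):=\sum_{\mathcal C:\,\gamma(\mathcal C)=\gamma}\ \prod_{C\in\mathcal C}w_1(C),\qquad\sum_\gamma M(\gamma)\le e^\Lambda .$$

Split $\gamma$ into $\ell$ blocks of length $k$, one for each bundle. Call $\gamma$ *odd* if its first block has odd weight. Flipping $D$ replaces $\sigma$ by the vector $\sigma'$ with the first block negated. This changes the sign of exactly the odd characters.

Suppose that $\gamma$ is odd and $M(\gamma)>0$. By (C2), every block has odd weight. Since $k$ is even, no block is constant, so the orbit of $\gamma$ under permutations within the blocks has at least $k^\ell$ elements. These permutations are induced by automorphisms of the unsigned graph $H$, and so they preserve $M$. Hence $M(\gamma)\le k^{-\ell}e^\Lambda$. By Parseval's identity,
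$$\|F_\phi(\sigma)-F_\phi(\sigma')\|_2^2\le4\sum_{\gamma\text{ odd}}M(\gamma)^2\le4k^{-\ell}e^{2\Lambda}.\tag{7}$$

The bound (7) also holds for $\phi=1$. Using $|F_\phi|\le F_1$ and (6),
$$\left|\frac{F_\phi(\sigma)}{F_1(\sigma)}-\frac{F_\phi(\sigma')}{F_1(\sigma')}\right|\le e^\Lambda\Big(|F_\phi(\sigma)-F_\phi(\sigma')|+|F_1(\sigma)-F_1(\sigma')|\Big).$$
The norm in the lemma is therefore at most $4e^{2\Lambda}k^{-\ell/2}$. By Lemma 5 and $k=64$, this is at most $4m^{12}4^\ell8^{-\ell}$. ∎

Applying the masking lemma at every level gives the lower bound.

**Lemma 7.** *An $r$-round algorithm that learns $\mathcal P_{r,\ell}$ from at most $q$ queries of tolerance $\tau$ satisfies*
$$\frac q{\tau^2}\ge\frac{4^\ell}{96\,m^{26}} .$$

*Proof.* Mark every strand of every level independently with probability $1/2$. Let $s^{(j)}$ be obtained from the all-ones vector by flipping the marked strands of level at most $j$. The target is $P_s$ with $s=s^{(r)}$.

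Consider a simulated run in which each query $\phi$ of round $t\in\{1,\dots,r\}$ is answered with $\mathbf E_{P_{s^{(t-1)}}}[\phi]$. We stop the run if it attempts more than $q$ queries. The queries of round $t$ are determined by the coins of the algorithm and the marks of level at most $t-2$. Condition on these, and fix one such query.

Pass from $s^{(t-1)}$ to $s$ by processing the strands of levels $t,\dots,r$ one at a time, in order of increasing level, and flipping those that are marked. There are at most $m$ steps. When $D$ is processed, the flips of its children have already been applied. The children have level at least $t-1$, so their marks are uniform and independent of the query and of all other marks. By Lemma 6, the step changes the expectation of $\phi$ by at most $4m^{12}2^{-\ell}$ in root mean square.

By the triangle inequality and Markov's inequality, the simulated answer is invalid for $P_s$ with probability at most $16m^{26}4^{-\ell}/\tau^2$. Hence all simulated answers are valid except with probability $16qm^{26}4^{-\ell}/\tau^2$.

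The output of the simulated run is independent of the mark of $R$. By Lemma 4, it is within distance $1/4$ of the target for at most one value of that mark. Now let the actual oracle give the simulated answer whenever it is valid, and the exact answer otherwise. The two runs coincide if all simulated answers are valid. Therefore
$$\frac23\le\frac12+\frac{16\,q\,m^{26}}{4^\ell\,\tau^2},$$
which is the claim. ∎

**Corollary 2** (Formal version of Informal Theorem 1). *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $n$ and all $1\le r\le\log n/(14\log\log n)$. Every $r$-round algorithm that learns $\mathcal S(n)$ from $q$ statistical queries of tolerance $\tau$ satisfies*
$$q/\tau^2\ge2^{\,c\,n^{1/(13r)}}=n^{\omega(1)} .$$
*This remains true if the orbitals are promised to be real.*

*Proof.* Take $\ell=\lfloor(n/2)^{1/(13r)}/64\rfloor$, so that $2m^{13}\le n$. The bound on $r$ gives $n^{1/(13r)}\ge(\log n)^{14/13}$. Hence $\ell=\Omega(n^{1/(13r)})$ and $\ell=\omega(\log n)$, uniformly in $r$. By (1) and Lemma 7, $q/\tau^2\ge4^\ell/(24n^2)$. ∎

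A Slater determinant can be prepared from a basis state by a number conserving nearest neighbor circuit whose depth is linear in the number of modes [KMW+18]. For constant $r$ we may place the construction on $(\log n)^{14r}$ modes. The lower bound is then still superpolynomial, now for one dimensional circuits of polylogarithmic depth.

### 3.2 One More Round Suffices

The levels can be uncovered one after the other, so the number of rounds in Lemma 7 cannot be increased.

**Corollary 3** (Formal version of Informal Theorem 2). *The class $\mathcal P_{r,\ell}$ can be learned exactly in $r+1$ rounds from at most $2m$ queries of tolerance $m^{-3}$.*

*Proof.* The learner maintains a guess $\hat s$. Call a strand $D$ *settled* if there are vertex signs $\pi$ with $s_e\hat s_e=\pi(u)\pi(v)$ for all its edges $e=uv$. For this purpose the two terminals of $R$ count as distinct. For a settled strand, let $\kappa_D$ be the product of $\pi$ over its two terminals. Flipping $D$ in $\hat s$ keeps it settled, negates $\kappa_D$, and does not affect the other strands of its level. Single edges are always settled.

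Suppose that all strands of some level $j<r$ are settled. In each bundle of this level fix a strand $D'$. For every other strand $D$ in the bundle, let $\mathcal A$ be as in Lemma 3(ii). All $C\in\mathcal A$ satisfy $s_C=\kappa_D\kappa_{D'}\hat s_C$. Split $\mathcal A$ according to $\hat s_C$, and let $\mathcal A^*$ be the part of larger $w_3$-weight. The learner queries the indicator that the sample contains a cycle of $\mathcal A^*$.

If the cycles of $\mathcal A^*$ are positive under $s$, the expectation is zero. Otherwise, by (4) and Lemma 3, it is at least
$$1-e^{-2w_3(\mathcal A^*)}\ge1-(1+48/m^3)^{-1/2}\ge12/m^3 .$$
The answer therefore reveals $\kappa_D\kappa_{D'}$, and the learner flips $D$ if this product is $-1$. All these queries fit in one round. Afterwards $\kappa$ is constant on each bundle, so the strands of level $j+1$ are settled.

After $r$ rounds, $R$ is settled. One more query of the same kind, now using Lemma 3(i), reveals $\kappa_R$. After flipping $R$ if necessary, we have $\hat s_C=s_C$ for all cycles. Then $P_{\hat s}=P_s$ by Lemma 1. At most one query was made per strand, and there are at most $2m$ strands. ∎

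### 3.3 Hardness for Learning from Postselected Samples

The learner of Corollary 3 starts from the shortest cycles. If postselection removes them, then a single level already encodes a noisy parity, and no copies of the vertices are needed.

Let $h\ge1$, $\ell\ge3$ and $n=\ell\,2^{h+1}$. Arrange the modes in $\ell$ groups, each labelled by the pairs $(u,y)\in\mathbb F_2^h\times\mathbb F_2$. Let $\mathcal E$ be the event that every group contains exactly one particle. On $\mathcal E$, an outcome is a list $(u_1,y_1),\dots,(u_\ell,y_\ell)$.

**Lemma 8.** *For every $z=(z_1,\dots,z_\ell)\in\mathbb F_2^{h\ell}$ and $0\le\eta<1/2$ there is a distribution in $\mathcal S(n)$, with $\ell$ real orbitals, under which $\mathcal E$ has probability $2^{1-\ell}$. Conditioned on $\mathcal E$, the variables $u_1,\dots,u_\ell,y_1,\dots,y_{\ell-1}$ are independent and uniform, and*
$$\sum_iy_i=\sum_iz_i\cdot u_i+\xi\pmod 2,$$
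*where $\xi$ is an independent bit that equals $1$ with probability $\eta$.*

*Proof.* Choose $g\in(0,1]$ with $\eta=(1-g)^2/(2+2g^2)$, and let $K=2^{h+1}$. Put $s_i(u,y)=(-1)^{z_i\cdot u+y}$. The column of $A$ for mode $(u,y)$ of group $i$ is $e_i-s_i(u,y)\,e_{i+1}$ if $i<\ell$, and $e_\ell+g\,s_\ell(u,y)\,e_1$ if $i=\ell$.

The signs in each group sum to zero. So $AA^{\mathsf T}$ is diagonal, with determinant $(1+g^2)\,2^{\ell-1}K^\ell$. The minor of an outcome in $\mathcal E$ is $1+g\prod_is_i(u_i,y_i)$. The squares of these minors sum to $(1+g^2)K^\ell$, which gives the probability of $\mathcal E$. The conditional law is proportional to $(1+g(-1)^\xi)^2$, as claimed. ∎

**Corollary 4** (Formal version of Informal Theorem 3). *Consider the task of learning $P(\,\cdot\mid\mathcal E)$, with access only to this conditional distribution, for $P\in\mathcal S(n)$ with $P(\mathcal E)=2^{1-\ell}$.*

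*(i) Any statistical query algorithm, with any number of rounds, needs $q/\tau^2=\Omega\big((n/(2\ell))^\ell\big)$.*

*(ii) Assume that for some constant noise rate $\eta<1/2$, parities on $\nu$ uniformly random bits cannot be PAC learned to small constant error in time $2^{O(\sqrt\nu)}$. Then no polynomial time algorithm learns an evaluator from samples to sufficiently small constant error, even if $P(\mathcal E)\ge1/n$.*

*Proof.* (i) Take $\eta=0$, and answer every query according to the uniform distribution on $\mathcal E$. By Parseval's identity, each answer is invalid for at most $\tau^{-2}$ secrets $z$. Distinct secrets give distributions at distance $1/2$, so the output is correct for at most one of them. Hence $q/\tau^2+1\ge\frac23\,2^{h\ell}$, and $2^h=n/(2\ell)$.

(ii) Pad the parity so that $\nu=h^2$, and take $\ell=h$. Then $n=2^{O(\sqrt\nu)}$ and $2^{1-\ell}\ge1/n$. By Lemma 8, a noisy parity example becomes a postselected sample once its label is split into $\ell$ random bits with the given sum. As in [KMR+94, Theorem 16] and [Nie23], an evaluator with error $\epsilon$ predicts the parity with error $O(\epsilon/(1-2\eta))$: choose $y_1,\dots,y_{\ell-1}$ at random and compare the two values of $y_\ell$. A polynomial time learner would thus contradict the assumption. ∎

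The assumption in (ii) is stronger than the polynomial hardness of LPN used in [Nie23]. It is still far below the running time $2^{O(\nu/\log\nu)}$ of the algorithm of [BKW03].

## 4 Conclusion and Discussion

We have shown that the statistical query hardness of free fermion distributions persists at fixed particle number, for learners with up to $\log n/(14\log\log n)$ rounds. For each constant $r$ there is a family of real Slater determinants that requires $2^{n^{\Omega(1)}}$ queries of inverse polynomial tolerance in $r$ rounds, and polynomially many in $r+1$ rounds.

These results do not settle the question of [AG23] for learners with unlimited adaptivity, or with access to all samples. By Corollary 3, our family cannot give a fully adaptive statistical query lower bound. What it shows is that an efficient statistical query learner, if one exists, must revise its observables $\Omega(\log n/\log\log n)$ times.

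Two quantitative questions remain. The first is whether some family of Slater determinants requires substantially more rounds. The second is the optimal exponent for $r$ rounds, as we have made no attempt to improve the constant $13$.
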